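\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{times}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{\triangleq}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\upre}{\widetilde{\mathrm{pre}}}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\pre}{pre}
\DeclareMathOperator{\post}{post}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Abs}{Abs}
\DeclareMathOperator{\wlp}{wlp}
\DeclareMathOperator{\unb}{unb}

\title{Correctness Kernels without Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

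\begin{document}

\maketitle

\begin{abstract}
The correctness kernel of an abstract domain is the most abstract domain that yields the same
best correct approximations of some given semantic functions. Giacobazzi and Ranzato constructed
it for unary functions under a chain-continuity hypothesis. We give a necessary and sufficient
condition for its existence, valid on every complete lattice for arbitrary functions of finite
arity: each class of an explicit join congruence must have a greatest element, and these elements
form the kernel. We then prove that the condition holds for \emph{resolvable} functions. These
include the chain-continuous functions and, on powersets, all functions whose best correct
approximation is of Baire class one. For monotone resolvable functions the formula of Giacobazzi
and Ranzato remains valid. The threshold is sharp on the domain $\wp(\N)$: a Borel function is of
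Baire class one exactly when all its compositions with topologically continuous maps have
kernels, and for monotone $\Pi^0_2$ functions the existence of the kernel is already
$\Pi^1_2$-complete. As an application we obtain kernels for the universal predecessor of
infinitely branching systems, under a finiteness condition on the state partition.
\end{abstract}

\section{Introduction}

An abstract domain is usually designed once and then used for many analyses, so a particular
analysis may need only some of its values. Giacobazzi and Ranzato~\cite{gr10,gr14} made this
precise. Given a domain $A$ and a set $F$ of semantic functions, they asked for the most abstract
domain on which the functions in $F$ have the same best correct approximations as on $A$, and
called it the \emph{correctness kernel} of $A$ for $F$. Their main theorem applies to unary
functions that, composed with the closure operator of $A$, preserve lub's of chains. In that case
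the kernel exists, and it is generated by the values of the approximations together with the
maximal elements of their fibers. They also gave a monotone function that has no kernel.

This leaves open what happens in the absence of continuity, which is the usual situation for
backward analyses of unbounded nondeterminism. Two simple functions on $A=\wp(\N)$ show the
difficulty. The first is the weakest liberal precondition of the statement that replaces $x$ by
an arbitrary even number not smaller than $x$. The second tests whether a set is unbounded:
\[
\wlp(X)\ud\{n \mid \text{every even } m\geq n \text{ is in } X\},
\qquad
\unb(X)\ud\begin{cases}\varnothing & \text{if $X$ is finite,}\\ \N & \text{otherwise.}\end{cases}
\]
Both are monotone. Both send every finite set to $\varnothing$ and $\N$ to $\N$, so neither
preserves lub's of chains. For both, the fiber over $\varnothing$ has no maximal element.
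Nevertheless $\wlp$ has a kernel, which is even given by the formula of~\cite{gr14}, while $\unb$
has none.

We first settle the existence problem in general. With $A$ and $F$ we associate a congruence for
binary lub's, defined in the manner of the Myhill--Nerode congruence. For arbitrary functions of
finite arity, monotone or not, the kernel exists if and only if each congruence class has a
greatest element, and it then consists of these elements (Theorem~\ref{thm:exact}). When there is
no kernel, every domain with the same approximations as $A$ can be simplified further.

We then replace the hypothesis of~\cite{gr14} by a much weaker topological one, which we call
resolvability. Resolvable functions have kernels, and for monotone resolvable functions the
formula of~\cite{gr14} still holds (Theorem~\ref{thm:main}). This contains the theorem
of~\cite{gr14} on every complete lattice. On a powerset with its product topology, it covers all
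functions whose best correct approximation is of Baire class one, such as $\wlp$.

Two results on the domain $\wp(\N)$ show that these theorems are sharp. Among the classes of Borel
functions that are closed under composition with continuous maps, Baire class one is the largest
that guarantees kernels (Theorem~\ref{thm:wadge}). One level higher, for functions defined by
$\Pi^0_2$ formulas, the existence of the kernel is $\Pi^1_2$-complete, even for monotone functions
(Theorem~\ref{thm:complete}). Thus the quantifier complexity of our criterion cannot be lowered.
Finally, Section~\ref{sec:amc} applies the results to state partitions of infinitely branching
transition systems.

\section{Correctness Kernels}

\subsection{Abstract Interpretation Background}

\paragraph{Abstract Domains.}
Throughout, $\langle C,\leq\rangle$ is a complete lattice. We use the closure operator
formulation of abstract interpretation~\cite{CC77,CC79}. An abstract domain is a subset
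$A\subseteq C$ closed under arbitrary glb's, and $\Abs(C)$ is the set of abstract domains. The
least one that contains $X\subseteq C$ is written $\Cl_\wedge(X)$. The domain $A$ is the image of
the closure operator $\mu_A(x)\ud\bigwedge\{a\in A\mid x\leq a\}$, and it is a complete lattice in
which the lub of $X\subseteq A$ is $\mu_A(\bigvee X)$. The symbols $\vee$ and $\bigvee$ always
refer to $C$. We shall use the identities
\[
\textstyle \mu_A(\bigvee X)=\mu_A(\bigvee \mu_A(X)),\qquad \mu_A(\mu_A(x)\vee z)=\mu_A(x\vee z).
\]
A domain $B$ is a simplification of $A$ when $B\subseteq A$, and then
$\mu_A\circ\mu_B=\mu_B\circ\mu_A=\mu_B$. For a subset $S$ of a poset, $\max(S)$ is the set of its
maximal elements.

\paragraph{Abstract Functions.}
Let $F$ be a set of functions $f:C^n\to C$, where the finite arity $n$ may depend on $f$. No
monotonicity is assumed. We regard the \emph{best correct approximation} (b.c.a.) of $f$ on $A$ as
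the function on $C^n$ given by
\[
f^A(x_1,\dots,x_n)\ud\mu_A\big(f(\mu_A(x_1),\dots,\mu_A(x_n))\big).
\]
We write $F^B=F^A$ if $f^B=f^A$ for all $f\in F$, and we put
$\img(F^A)\ud\bigcup_{f\in F}\img(f^A)$. A \emph{section} of $F^A$ is a map $t:C\to A$ obtained by
fixing all the arguments but one:
\[
t(x)=f^A(c_1,\dots,c_{i-1},x,c_{i+1},\dots,c_n),\qquad f\in F,\quad c_j\in C.
\]
Every section satisfies $t=t\circ\mu_A$. A unary function $f$ has the single section $f^A$.

A map between complete lattices is \emph{chain-continuous} if it preserves lub's of nonempty
chains. Such a map is monotone. The unqualified word ``continuous'' has its topological meaning.

\subsection{The Problem}

\begin{definition}[\cite{gr14}, stated there for unary functions]
Let $\K_F(A)\ud\bigcap\{B\in\Abs(C)\mid F^B=F^A\}$. We say that the \emph{correctness kernel} of
$A$ for $F$ exists if $F^{\K_F(A)}=F^A$. In that case the kernel is $\K_F(A)$. \qed
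\end{definition}

To state the known result, let $t$ range over the sections of $F^A$ and define
\[
\M_F(A)\ud\Cl_\wedge\Big(\img(F^A)\,\cup\,\bigcup_{t}\,\bigcup_{y\in\img(t)}
\max(\{x\in A\mid t(x)=y\})\Big).
\]

\begin{theorem}[Giacobazzi and Ranzato {\cite[Theorem~3.3]{gr14}}]\label{thm:gr}
Suppose that every $f\in F$ is unary and $f\circ\mu_A:C\to C$ is chain-continuous. Then the
correctness kernel of $A$ for $F$ exists and equals $\M_F(A)$.
\end{theorem}

We ask exactly when the kernel exists, and how far the equality $\K_F(A)=\M_F(A)$ extends. Our
proofs do not use Theorem~\ref{thm:gr}.

\section{Characterization of Correctness Kernels}\label{sec:char}

Fix $A\in\Abs(C)$ and $F$. A closure operator that identifies $x$ and $y$ also identifies
$x\vee z$ and $y\vee z$. This suggests comparing elements in all such contexts, as the
Myhill--Nerode congruence~\cite{nerode} does for words.

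\begin{definition}\label{def:cong}
For $x,y\in C$, let $x\approx y$ when both of the following hold:
\begin{itemize}
\item[(E1)] $x\leq c \Leftrightarrow y\leq c$, for every $c\in\img(F^A)$;
\item[(E2)] $t(x\vee z)=t(y\vee z)$, for every section $t$ of $F^A$ and every $z\in C$. \qed
\end{itemize}
\end{definition}

This is an equivalence relation, and $x\approx y$ implies $x\vee z\approx y\vee z$. Hence each
class is closed under binary lub's, so a maximal element of a class is its greatest element. Each
class is also \emph{convex}: if $x\leq w\leq y$ and $x\approx y$, then
$w=x\vee w\approx y\vee w=y$. Finally, $\approx$ depends only on the functions $f^A$. It is
therefore unchanged when $A$ is replaced by a domain $B$ with $F^B=F^A$.

\begin{lemma}\label{lem:same}
Let $B\in\Abs(C)$.
\begin{itemize}
\item[\rm(a)] If $F^B=F^A$, then $\mu_B(x)\approx x$ for all $x\in C$. In particular,
$\mu_A(x)\approx x$.
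\item[\rm(b)] If $B\subseteq A$ and $\mu_B(x)\approx x$ for all $x\in C$, then $F^B=F^A$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Every $c\in\img(F^A)=\img(F^B)$ belongs to $B$, so $x\leq c$ iff $\mu_B(x)\leq c$. Every
section $t$ is a section of $F^B$, so $t=t\circ\mu_B$. Hence
\[
t(\mu_B(x)\vee z)=t(\mu_B(\mu_B(x)\vee z))=t(\mu_B(x\vee z))=t(x\vee z).
\]

(b) If $c\in\img(F^A)$, then $\mu_B(c)\approx c$ and (E1) give $\mu_B(c)=c$. By (E2) with
$z=\bot$, applying $\mu_B$ to one argument of $f^A$ does not change the result. Treating the
arguments one at a time, we get $f^A(\mu_B(\vec x))=f^A(\vec x)$, where $\mu_B$ acts
componentwise. Since $\mu_B=\mu_B\circ\mu_A=\mu_A\circ\mu_B$, it follows that
\[
f^B(\vec x)=\mu_B\big(f^A(\mu_B(\vec x))\big)=\mu_B(f^A(\vec x))=f^A(\vec x).\qedhere
\]
\end{proof}

The next lemma removes any one element that is not maximal in its class. No limit is involved in
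this step, which is why it needs no continuity.

\begin{lemma}\label{lem:remove}
Suppose that $F^B=F^A$, $x<y$ and $x\approx y$. Then
$B'\ud\{b\in B\mid x\leq b\Rightarrow y\leq b\}$ is an abstract domain such that $x\notin B'$ and
$F^{B'}=F^A$.
\end{lemma}
\begin{proof}
Clearly $B'$ is closed under glb's and $x\notin B'$. Let $u\in C$ and $b\ud\mu_B(u)$, so that
$b\approx u$ by Lemma~\ref{lem:same}(a). If $x\not\leq b$, then $b\in B'$ and
$\mu_{B'}(u)=b\approx u$. If $x\leq b$, then $b'\ud\mu_B(b\vee y)$ belongs to $B'$ and
\[
b'\approx b\vee y\approx b\vee x=b\approx u.
\]
As $u\leq\mu_{B'}(u)\leq b'$, convexity gives $\mu_{B'}(u)\approx u$ in this case too. The domains
$B$ and $A$ define the same relation $\approx$, so Lemma~\ref{lem:same}(b), applied to
$B'\subseteq B$, yields $F^{B'}=F^B=F^A$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $A\in\Abs(C)$ and let $F$ be any set of functions of finite arity on $C$. Then
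\[
\K_F(A)=\{x\in C\mid x \text{ is the greatest element of its $\approx$-class}\}.
\]
Moreover, the following are equivalent:
\begin{itemize}
\item[\rm(1)] the correctness kernel of $A$ for $F$ exists;
\item[\rm(2)] the family $\{B\in\Abs(C)\mid F^B=F^A\}$ has a member that is minimal under
inclusion;
\item[\rm(3)] every $\approx$-class has a greatest element.
\end{itemize}
\end{theorem}
\begin{proof}
Let $x$ be greatest in its class and let $F^B=F^A$. Since $x\leq\mu_B(x)\approx x$, we have
$x\in B$. Thus $x\in\K_F(A)$. If $x$ is not greatest in its class, then it is not maximal there,
so some $y>x$ satisfies $y\approx x$. Lemma~\ref{lem:remove} with $B=A$ then shows that
$x\notin\K_F(A)$. This proves the formula.

$(1)\Rightarrow(2)$ The kernel is the least member of the family.

$(2)\Rightarrow(3)$ Let $B$ be a minimal member. By Lemma~\ref{lem:remove}, each element of $B$ is
maximal, hence greatest, in its class. By Lemma~\ref{lem:same}(a), each class meets $B$.

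$(3)\Rightarrow(1)$ Put $K\ud\K_F(A)\subseteq A$. Let $u\in C$ and let $v$ be the greatest element
of its class. By the formula $v\in K$, so $u\leq\mu_K(u)\leq v$. Convexity gives
$\mu_K(u)\approx u$, and Lemma~\ref{lem:same}(b) gives $F^K=F^A$.
\end{proof}

The theorem identifies the domains for which no hypothesis on $F$ is needed.

\begin{corollary}\label{cor:acc}
If $A$ has no infinite strictly ascending sequence, then it has a correctness kernel for every
$F$. Otherwise there is a monotone $f:C\to C$ for which $A$ has no correctness kernel.
\end{corollary}
\begin{proof}
In the first case, let $D$ be a class. The nonempty set $D\cap A$ has a maximal element $m$. For
$w\in D$ we have $m\leq\mu_A(m\vee w)\in D\cap A$, so $w\leq m$.

In the second case, take $\mu_A(\bot)<a_0<a_1<\cdots$ in $A$ and let
$J\ud\{x\in C\mid \exists n.\ x\leq a_n\}$. Let $f$ take the value $\mu_A(\bot)$ on $J$ and $\top$
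elsewhere. Then $f$ is monotone and $f^A=f$. No $a_n$ lies below $\mu_A(\bot)$, and
$a_n\vee z\in J$ iff $z\in J$. So all the $a_n$ lie in one class. This class is contained in $J$,
and $J$ contains no upper bound of all the $a_n$.
\end{proof}

\begin{example}\label{ex:unb}
Let $A=C=\wp(\N)$ and $F=\{\unb\}$. There are three classes: $\{\varnothing\}$, the nonempty finite
sets, and the infinite sets. The second has no greatest element, so there is no kernel. \qed
\end{example}

For a monotone function, the kernel may exist and yet differ from $\M_F(A)$.

\begin{example}\label{ex:tree}
Let $\Sigma$ be the set of finite binary words under the prefix order, and let $A=C=\wp(\Sigma)$.
Put $f(X)=\varnothing$ if $X$ is a finite, possibly empty, chain, and $f(X)=\Sigma$ otherwise. Let
$F=\{f\}$. There is no maximal finite chain, so $\M_F(A)=\{\varnothing,\Sigma\}$.

If $X$ is a finite chain with longest word $w$, then $X\cup Z$ is a finite chain iff $\{w\}\cup Z$
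is one. Given two distinct words, some word is comparable with exactly one of them. Hence the
finite chains with longest word $w$ form a class, whose greatest element is the set of prefixes of
$w$. The remaining classes are $\{\varnothing\}$ and $f^{-1}(\Sigma)$. So the kernel exists, and it
consists of $\varnothing$, $\Sigma$ and, for each word, the set of its prefixes. \qed
\end{example}

\section{Correctness Kernels of Resolvable Functions}\label{sec:res}

\paragraph{Resolvable Sets.}
For any set $\Sigma$, we give $\wp(\Sigma)$ the product topology of $\{0,1\}^\Sigma$. It is compact
and Hausdorff, and its basic open sets are the sets $\{X\mid X\cap E=E_0\}$ with $E$ finite and
$E_0\subseteq E$. The following notion is due to Hausdorff (see~\cite{kuratowski}). A set
$V\subseteq\wp(\Sigma)$ is \emph{resolvable} if every nonempty $P\subseteq\wp(\Sigma)$ has a
nonempty relatively open subset that is either contained in $V$ or disjoint from $V$.
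Equivalently, there is no nonempty $P$ in which both $P\cap V$ and $P\setminus V$ are dense. We
need some classical facts.

\begin{lemma}\label{lem:top}
\begin{itemize}
\item[\rm(a)] The resolvable sets form a Boolean algebra that contains the open sets.
\item[\rm(b)] A set that is both $F_\sigma$ and $G_\delta$ is resolvable.
\item[\rm(c)] A closed set contains the union of each of its nonempty chains. Conversely, a
down-set of $\wp(\Sigma)$ with this property is closed.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $V$ is open, take $P\cap V$ if it is nonempty, and $P$ otherwise. The definition is
symmetric under complement. For $V_1\cap V_2$, shrink $P$ first for $V_1$ and then for $V_2$.

(b) If $P\cap V$ and $P\setminus V$ were dense in $P\neq\varnothing$, the compact Hausdorff space
$\overline P$ would have two disjoint dense $G_\delta$ subsets. This contradicts Baire's theorem.

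(c) A nonempty chain, viewed as a net, converges to its union. For the converse, an infinite set
is the union of a chain of subsets of smaller cardinality. By induction on cardinality, the
down-set $V$ therefore contains every set whose finite subsets are all in $V$. So each $X\notin V$
has a finite subset $E\notin V$, and the neighborhood $\{Z\mid E\subseteq Z\}$ of $X$ misses $V$.
\end{proof}

\paragraph{Resolvable Functions.}
A \emph{presentation} of $A$ is a surjection $\alpha:\wp(\Sigma)\to A$ that maps arbitrary unions
to lub's of $A$. Every domain has one: take $\Sigma=A$ and $\alpha(X)=\mu_A(\bigvee X)$. The right
adjoint $\gamma(a)\ud\{s\in\Sigma\mid\alpha(\{s\})\leq a\}$ satisfies $\alpha(\gamma(a))=a$, and
$\alpha(X)\leq a$ iff $X\subseteq\gamma(a)$.

\begin{definition}\label{def:res}
An \emph{observation} of a section $t$ is a pair $(\alpha,O)$, where $\alpha:\wp(\Sigma)\to A$ is a
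presentation and $O$ is a down-set of $A$, such that
\[
\{X\subseteq\Sigma\mid t(\alpha(X))\in O\}
\]
is resolvable. It \emph{separates} $a,b\in A$ if $O$ contains exactly one of them. The section $t$
is \emph{resolvable} if any two distinct elements of $A$ are separated by some observation of $t$.
The set $F$ is \emph{resolvable on $A$} if all the sections of $F^A$ are resolvable. \qed
\end{definition}

We say that $h:\wp(\Sigma)\to\wp(\Sigma)$ is of \emph{Baire class one} if, for each $s\in\Sigma$,
the set $\{X\mid s\in h(X)\}$ is both $F_\sigma$ and $G_\delta$. This holds for every pointwise
limit of a sequence of continuous maps. For countable $\Sigma$ it is equivalent to the usual
requirement that preimages of open sets be $F_\sigma$.

\begin{lemma}\label{lem:suff}
A section $t$ is resolvable in each of the following cases.
\begin{itemize}
\item[\rm(a)] The restriction $t:A\to A$ is chain-continuous. This holds under the hypothesis of
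Theorem~\ref{thm:gr}.
\item[\rm(b)] $A$ is isomorphic to a powerset and $t:A\to A$ preserves glb's of nonempty chains.
\item[\rm(c)] $C$ is a powerset and $t:C\to C$ is of Baire class one.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $a\neq b$, say $a\not\leq b$. Take any presentation $\alpha$ and
$O=\{x\in A\mid x\leq b\}$. The set $\{X\mid t(\alpha(X))\leq b\}$ is a down-set closed under
unions of nonempty chains, so it is closed, hence resolvable. If $f\circ\mu_A$ is chain-continuous
on $C$ and $D\subseteq A$ is a nonempty chain, then
\[
\textstyle f^A(\mu_A(\bigvee D))=\mu_A\big(f(\mu_A(\bigvee D))\big)
=\mu_A\big(\bigvee_{d\in D}f(d)\big)=\mu_A\big(\bigvee_{d\in D}f^A(d)\big),
\]
so $f^A$ is chain-continuous on $A$.

(b) Identify $A$ with $\wp(\Sigma)$ and let $\alpha$ be the identity. The down-sets
$O_s\ud\{Y\in A\mid s\notin Y\}$, for $s\in\Sigma$, separate the elements of $A$. The set
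$\{X\mid s\in t(X)\}$ is an up-set closed under intersections of nonempty chains. Since
$X\mapsto\Sigma\setminus X$ is a homeomorphism, this set is closed by Lemma~\ref{lem:top}(c). So
$(\alpha,O_s)$ is an observation.

(c) Let $C=\wp(\Sigma)$. Use $\alpha=\mu_A$, the down-sets $\{Y\in A\mid s\notin Y\}$, the equality
$t\circ\mu_A=t$ and Lemma~\ref{lem:top}(b).
\end{proof}

\paragraph{Existence and Construction.}
Under chain-continuity, the maximal elements in $\M_F(A)$ are supplied directly by Zorn's lemma.
A resolvable down-set need not be closed under unions of chains, as $\wp(\N)\setminus\{\N\}$ shows.
It has enough maximal elements all the same. For closed down-sets, the next statement is the
Teichm\"uller--Tukey lemma.

\begin{lemma}\label{lem:zorn}
Every member of a resolvable down-set $V\subseteq\wp(\Sigma)$ is contained in a maximal member of
$V$.
\end{lemma}
\begin{proof}
Let $X\in V$, let $V_X\ud\{Z\in V\mid X\subseteq Z\}$, and let $P$ be the topological closure of
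$V_X$. Every member of $P$ contains $X$. Every nonempty relatively open subset of $P$ meets $V$.
By resolvability, there is thus a basic open set $U=\{Z\mid Z\cap E=E_0\}$ such that
$\varnothing\neq P\cap U\subseteq V$. The set $P\cap U$ is closed, so it has a maximal member $Z_0$
by Lemma~\ref{lem:top}(c) and Zorn's lemma. Note that $X\subseteq Z_0\in V$.

Suppose that $Z_0\subseteq Z\in V$, and put $Z'\ud Z\setminus(E\setminus E_0)$. Since
$Z_0\cap E=E_0$, we have $Z_0\subseteq Z'$ and $Z'\in U$. Since $V$ is a down-set,
$Z'\in V_X\subseteq P$. The maximality of $Z_0$ gives $Z'=Z_0$, so $Z\subseteq Z_0\cup E$. As $E$ is
finite, only finitely many members of $V$ contain $Z_0$. A maximal one among them is maximal in
$V$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A\in\Abs(C)$ and let $F$ be a set of functions of finite arity that is resolvable on $A$.
Then the correctness kernel of $A$ for $F$ exists. If in addition $f^A$ is monotone for every
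$f\in F$, then $\K_F(A)=\M_F(A)$.
\end{theorem}
\begin{proof}
Write $\mu=\mu_A$. For existence, we check condition (3) of Theorem~\ref{thm:exact}. Every class
contains an element $u$ of $A$. Put
\[
\textstyle D\ud\{w\in A\mid w\approx u\},\qquad v\ud\mu(\bigvee D).
\]
If $w\in C$ and $w\approx u$, then $w\leq\mu(w)\in D$, so $w\leq v$. It is therefore enough to
prove that $v\approx u$.

For (E1), let $c\in\img(F^A)$. If $u\leq c$, then $c$ is an upper bound of $D$ that belongs to $A$,
so $v\leq c$. The converse follows from $u\leq v$.

Suppose that (E2) fails. Then $a\ud t(u\vee z)$ and $b\ud t(v\vee z)$ differ for some section $t$
and some $z$. Replacing $z$ by $\mu(z)$ changes neither value, so we may assume $z\in A$. Let
$(\alpha,O)$ be an observation of $t$ that separates $a$ and $b$, and let
$V\ud\{S\mid t(\alpha(S))\in O\}$. Define
\[
X\ud\gamma(u)\cup\gamma(z),\qquad Y\ud\bigcup_{w\in D}\gamma(w)\,\cup\,\gamma(z),\qquad
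P\ud\{S\mid X\subseteq S\subseteq Y\}.
\]
Then $X\subseteq Y$, $\alpha(X)=\mu(u\vee z)$ and $\alpha(Y)=\mu(v\vee z)$. Hence $t(\alpha(X))=a$
and $t(\alpha(Y))=b$.

We claim that $\alpha(S\cup\{s\})\approx\alpha(S)$ for all $S\in P$ and $s\in Y\setminus X$. Choose
$w\in D$ with $s\in\gamma(w)$. Since $u\leq\alpha(S)$,
\[
\alpha(S)=\alpha(S)\vee u\approx\alpha(S)\vee w\approx\mu(\alpha(S)\vee w).
\]
Also $\alpha(S)\leq\alpha(S\cup\{s\})\leq\mu(\alpha(S)\vee w)$, so the claim follows by convexity.

Equivalent elements have the same image under $t$. Applying the claim finitely many times, we
obtain
\[
t(\alpha(X\cup W))=a\quad\text{and}\quad t(\alpha(Y\setminus W))=b
\qquad\text{for every finite } W\subseteq Y\setminus X.
\]
The sets $X\cup W$ are dense in $P$, and so are the sets $Y\setminus W$. Indeed, if $S\in P$ and
$E$ is finite, then both $X\cup(S\cap E)$ and $Y\setminus(E\setminus S)$ agree with $S$ on $E$. One
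of these two dense families lies inside $V$ and the other lies outside $V$. This contradicts the
resolvability of $V$. Hence $v\approx u$, and the kernel exists.

\medskip
Assume now that every $f^A$ is monotone, and put $B\ud\M_F(A)\subseteq A$. We show that
$B=\K_F(A)$.

\smallskip\noindent
$(\subseteq)$ By (E1), each element of $\img(F^A)$ is greatest in its class. Next let
$m\in\max(\{x\in A\mid t(x)=y\})$, and suppose that $m\leq w$ and $w\approx m$. Then
$m\leq\mu(w)\in A$ and $t(\mu(w))=t(w)=y$. So $\mu(w)=m$, and hence $w=m$. Thus $m$ is also
greatest in its class. By Theorem~\ref{thm:exact}, all the generators of $B$ belong to $\K_F(A)$,
which is closed under glb's.

\smallskip\noindent
$(\supseteq)$ We first prove that $t\circ\mu_B=t$ for every section $t$. Both sides are unchanged
when $\mu$ is applied to the argument, so it suffices to consider $x\in A$. Suppose that
$t(x)\neq t(\mu_B(x))$, and let $(\alpha,O)$ be an observation that separates these values. Since
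$t(x)\leq t(\mu_B(x))$ and $O$ is a down-set, $t(x)\in O$ and $t(\mu_B(x))\notin O$.

The set $V\ud\{S\mid t(\alpha(S))\in O\}$ is resolvable, contains $\gamma(x)$, and is a down-set by
monotonicity. By Lemma~\ref{lem:zorn}, it has a maximal member $Z\supseteq\gamma(x)$. Let
$m\ud\alpha(Z)$, so that $x\leq m$ and $t(m)\in O$. If $m\leq m'\in A$ and $t(m')=t(m)$, then
$Z\subseteq\gamma(m')\in V$, whence $Z=\gamma(m')$ and $m'=m$. So $m$ is maximal in its fiber, and
$m\in B$. It follows that $\mu_B(x)\leq m$, and therefore $t(\mu_B(x))\leq t(m)\in O$. This
contradicts $t(\mu_B(x))\notin O$.

Now let $x\in C$. The pair $\mu_B(x),x$ satisfies (E1) because $\img(F^A)\subseteq B$. It satisfies
(E2) because $t\circ\mu_B=t$, by the calculation in the proof of Lemma~\ref{lem:same}(a).
Lemma~\ref{lem:same}(b) gives $F^B=F^A$, so $\K_F(A)\subseteq B$.
\end{proof}

By Lemma~\ref{lem:suff}(a), Theorem~\ref{thm:gr} is a special case of Theorem~\ref{thm:main}.
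Part (c) of the same lemma gives the following.

\begin{corollary}\label{cor:baire}
Let $A$ be any abstract domain of a powerset $\wp(\Sigma)$. If every $f^A$, for $f\in F$, is of
Baire class one in each argument separately, then the correctness kernel of $A$ for $F$ exists. It
equals $\M_F(A)$ if these functions are also monotone.
\end{corollary}

\begin{example}
Let $A=C=\wp(\N)$ and $F=\{\wlp\}$. This function preserves intersections, so it is resolvable by
Lemma~\ref{lem:suff}(b). Its values are $\varnothing$, $\N$ and the intervals $[2k+1,\infty)$. The
value $[2k+1,\infty)$ is taken when $2k$ is the largest even number missing from the argument, so
this fiber has the greatest element $\N\setminus\{2k\}$. The fiber over $\N$ has the greatest
element $\N$, and the fiber over $\varnothing$ has no maximal element. By Theorem~\ref{thm:main},
the kernel exists and equals
\[
\Cl_\cap\big(\{\varnothing\}\cup\{[2k+1,\infty)\mid k\in\N\}\cup\{\N\setminus\{2k\}\mid k\in\N\}\big).
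\]
It retains all the information on even numbers, while the odd numbers in any of its members form
a final segment of the odd numbers. \qed
\end{example}

\begin{remark}
The second part of Theorem~\ref{thm:main} needs monotonicity even on finite lattices. On the chain
$A=C=\{0<1<2<3\}$, let $F=\{f\}$ with $f(0)=f(2)=0$ and $f(1)=f(3)=3$. Then $\M_F(A)=\{0,2,3\}$.
Consecutive elements are inequivalent, so by convexity all classes are singletons and the kernel
is $C$. \qed
\end{remark}

\section{Correctness Kernels beyond Baire Class One}\label{sec:sharp}

In this section $A=C=\wp(\N)$ and $F$ consists of one unary function $f$, so that $f^A=f$. We say
briefly that $f$ has, or does not have, a kernel.

\subsection{The Largest Stable Class}

Individual functions outside Baire class one may have kernels. For Borel functions, however, this
property is then destroyed by continuous changes of input and output. We use Wadge's
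theorem~\cite[Theorem~22.10]{kechris} in the following form: if a Borel set $U\subseteq\wp(\N)$ is
not $G_\delta$, then every $F_\sigma$ subset of $\wp(\N)$ equals $\varphi^{-1}(U)$ for some
continuous $\varphi:\wp(\N)\to\wp(\N)$.

\begin{theorem}\label{thm:wadge}
A Borel function $f:\wp(\N)\to\wp(\N)$ is of Baire class one if and only if
$\psi\circ f\circ\varphi$ has a kernel for all continuous $\varphi,\psi:\wp(\N)\to\wp(\N)$.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ The clopen set $\{Y\mid s\in\psi(Y)\}$ is, by compactness, a finite Boolean
combination of sets $\{Y\mid k\in Y\}$. The sets that are both $F_\sigma$ and $G_\delta$ are closed
under finite Boolean combinations and continuous preimages. So $\psi\circ f\circ\varphi$ is of
Baire class one, and Corollary~\ref{cor:baire} applies.

$(\Leftarrow)$ Suppose that $f$ is not of Baire class one. Then there is a clopen set $H$, of the
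form $\{Y\mid s\in Y\}$ or $\{Y\mid s\notin Y\}$, such that the Borel set $f^{-1}(H)$ is not
$G_\delta$. The family of finite subsets of $\N$ is countable, hence $F_\sigma$. By Wadge's theorem
there is a continuous $\varphi$ such that $f(\varphi(X))\in H$ iff $X$ is finite. Let $\psi$ take
the value $\varnothing$ on $H$ and $\N$ elsewhere. Then $\psi$ is continuous and
$\psi\circ f\circ\varphi=\unb$, which has no kernel by Example~\ref{ex:unb}.
\end{proof}

\subsection{The Complexity of Existence}

On a powerset, the criterion of Theorem~\ref{thm:exact} takes the following form.

\begin{lemma}\label{lem:dagger}
A function $f:\wp(\N)\to\wp(\N)$ has a kernel if and only if, for all $X\subseteq Y\subseteq\N$,
\[
\big(\forall s\in Y.\ X\cup\{s\}\approx X\big)\ \Rightarrow\ f(X)=f(Y).\tag{$\dagger$}
\]
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Under the premise of $(\dagger)$, the greatest element of the class of $X$ contains
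$Y$. By convexity $X\approx Y$, so $f(X)=f(Y)$.

$(\Leftarrow)$ Given $X$, let $Y\ud\{s\mid X\cup\{s\}\approx X\}\supseteq X$. If $W\approx X$, then
$X\cup W\approx X$, so $W\subseteq Y$ by convexity. It remains to see that $X\approx Y$. A value of
$f$ that contains $X$ contains $X\cup\{s\}$ for each $s\in Y$, which gives (E1). For every $Z$, the
pair $X\cup Z\subseteq Y\cup Z$ satisfies the premise of $(\dagger)$, which gives (E2).
\end{proof}

Let $(R_e)_{e\in\N}$ be a standard enumeration of the $\Pi^0_2$ relations between a number and a
set of numbers, and let $f_e(X)\ud\{s\mid R_e(s,X)\}$. The sets $\{X\mid s\in f_e(X)\}$ are
$G_\delta$, so these functions are of Baire class at most two. We use the normal form theorem for
the analytical hierarchy~\cite[Chapter~16]{rogers}: for every $\Pi^1_2$ set $L\subseteq\N$ there is
a $\Pi^0_2$ relation $Q$ such that
\[
n\in L\ \Leftrightarrow\ \forall p\in\{0,1\}^\N\ \exists q\in\{0,1\}^\N.\ Q(n,p,q).
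\]

\begin{theorem}\label{thm:complete}
The set $\{e\mid f_e\text{ has a kernel}\}$ is $\Pi^1_2$-complete under many-one reductions. The
reductions can be chosen to produce only indices of monotone functions.
\end{theorem}
\begin{proof}
For $f_e$, the relation $X\approx Y$ says that, for all $Z$,
\[
\big(X\subseteq f_e(Z)\Leftrightarrow Y\subseteq f_e(Z)\big)\quad\text{and}\quad
f_e(X\cup Z)=f_e(Y\cup Z).
\]
This is $\Pi^1_1$ uniformly in $e$, and so is the premise of $(\dagger)$. By
Lemma~\ref{lem:dagger}, having a kernel is a $\Pi^1_2$ property of $e$.

For hardness, let $L$ and $Q$ be as above and fix $n$. We identify $\N$ computably with the disjoint
union
\[
\Sigma\ud G_1\cup G_2\cup N\cup N'\cup\{\infty,\mathit{err}\}.
\]
Here $G_1$ and $G_2$ are copies of $\N\times\{0,1\}$, $N$ is a copy of $\N$, and
$N'=\{k'\mid k\in N\}$ is a further copy. Let $I\ud G_1\cup G_2\cup N$. For $X\subseteq\Sigma$,
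write $X_i\ud X\cap G_i$ and $X_N\ud X\cap N$. Call $X$ \emph{consistent} if $X_1$ and $X_2$ are
graphs of partial functions. Call it \emph{accepting} if they are graphs of total functions $p$ and
$q$ such that $Q(n,p,q)$. Define $g_n(X)\ud\Sigma$ if $X$ is inconsistent, and otherwise
\[
g_n(X)\ud I\ \cup\ \{k'\mid k\in X_N\text{ and $X$ is accepting}\}\ \cup\
\{\infty\mid X_2\neq\varnothing\text{ or $X_N$ is infinite}\}.
\]
Supersets of inconsistent sets are inconsistent, and consistent supersets of accepting sets are
accepting. Hence $g_n$ is monotone. Inconsistency and $X_2\neq\varnothing$ are $\Sigma^0_1$
conditions, while acceptance and the infinity of $X_N$ are $\Pi^0_2$. So an index of $g_n$ can be
computed from $n$. We show that $g_n$ has a kernel iff $n\in L$.

\smallskip
Suppose that $n\notin L$. Choose $p$ such that $Q(n,p,q)$ fails for all $q$, and let
$X\subseteq G_1$ be the graph of $p$. No superset of $X$ is accepting. Hence
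$g_n(X\cup\{k\}\cup Z)=g_n(X\cup Z)$ for all $k\in N$ and all $Z$. Moreover every value of $g_n$
contains $I$, so the pair $X\cup\{k\},X$ satisfies (E1). Thus $X\cup\{k\}\approx X$ for all
$k\in N$. But $\infty$ belongs to $g_n(X\cup N)$ and not to $g_n(X)$. So $(\dagger)$ fails for
$Y=X\cup N$.

\smallskip
Suppose that $n\in L$, and let $X\subseteq Y$ satisfy the premise of $(\dagger)$. If $X$ is
inconsistent, then $g_n(X)=\Sigma=g_n(Y)$. Assume that $X$ is consistent.

We first show that $Y_i=X_i$ for $i=1,2$. Otherwise take $s=(k,j)\in Y_i\setminus X_i$ and let
$\bar s=(k,1-j)\in G_i$. The set $X\cup\{\bar s\}$ is consistent and $X\cup\{s,\bar s\}$ is not, so
their images differ at $\mathit{err}$. This contradicts $X\cup\{s\}\approx X$.

If also $Y_N=X_N$, then $g_n(X)=g_n(Y)$, because $g_n$ depends only on the part of its argument in
$I$. Otherwise take $k\in Y_N\setminus X_N$. There is no $Z\subseteq G_1\cup G_2$ such that
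$X\cup Z$ is accepting, for then the images of $X\cup Z$ and $X\cup\{k\}\cup Z$ would differ at
$k'$. In particular, neither $X$ nor $Y$ is accepting. Furthermore $X_2\neq\varnothing$. Indeed, if
$X_2$ were empty, we could extend $X_1$ to the graph of some $p$ and, since $n\in L$, add the graph
of some $q$ with $Q(n,p,q)$. Therefore $g_n(X)=I\cup\{\infty\}=g_n(Y)$, and $(\dagger)$ holds.
\end{proof}

In particular, no $\Sigma^1_2$ condition on $e$ characterizes the existence of the kernel, even
among monotone functions. The criterion of Theorem~\ref{thm:exact}, in the form $(\dagger)$, is
therefore at the lowest possible level of the analytical hierarchy.

\section{Correctness Kernels in Abstract Model Checking}\label{sec:amc}

Let $\langle\Sigma,\to\rangle$ be a possibly infinite transition system, with predecessor and
successor transformers $\pre,\post:\wp(\Sigma)\to\wp(\Sigma)$. A partition $P$ of $\Sigma$
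determines the abstract domain $A_P$ of all unions of blocks, which is isomorphic to
$\wp(P)$~\cite{rt07}. The kernel of $A_P$ for $\{\pre,\post\}$ is studied in~\cite{gr14} for finite
systems. We add the universal predecessor
\[
\upre(X)\ud\{s\in\Sigma\mid\post(\{s\})\subseteq X\},
\]
which is not chain-continuous under infinite branching. Call a state \emph{wide} if its successors
meet infinitely many blocks.

\begin{corollary}\label{cor:amc}
Suppose that each block of $P$ contains only finitely many wide states. Then, for every
$F\subseteq\{\pre,\post,\upre\}$, the correctness kernel of $A_P$ for $F$ exists and equals
$\M_F(A_P)$.
\end{corollary}
\begin{proof}
Identify $A_P$ with $\wp(P)$ and use the identity presentation. The b.c.a.'s of $\pre$ and $\post$
preserve unions, so they are resolvable by Lemma~\ref{lem:suff}(a). Let $t$ be the b.c.a.\ of
$\upre$, and let $R_s$ be the set of blocks that contain a successor of $s$. For a block $B$,
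\[
\{\mathcal X\subseteq P\mid B\in t(\mathcal X)\}
=\bigcup_{s\in B}\{\mathcal X\subseteq P\mid R_s\subseteq\mathcal X\}.
\]
Each set in the union is closed, and it is open when $s$ is not wide. The left-hand side is thus
the union of an open set and finitely many closed sets. It is resolvable, together with its
complement, by Lemma~\ref{lem:top}(a). So the down-sets $\{\mathcal Y\mid B\notin\mathcal Y\}$, for
$B\in P$, give observations of $t$ that separate all the elements of $\wp(P)$. The three functions
are monotone, and Theorem~\ref{thm:main} applies.
\end{proof}

The hypothesis holds, for instance, whenever all blocks are finite, whatever the branching. It
cannot be omitted.

\begin{example}
Take states $b_n$ and $c_n$, for $n\in\N$, with transitions $b_n\to c_m$ for $m\geq n$. Let $P$
consist of the block $B=\{b_n\mid n\in\N\}$ and the singletons $\{c_m\}$, and let $F=\{\upre\}$.
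Put $T\ud\{c_m\mid m\in\N\}$. The b.c.a.\ of $\upre$ maps $X$ to $T\cup B$ if $T\setminus X$ is
finite, and to $T$ otherwise. Every finite subset of $T$ is therefore equivalent to $\varnothing$,
while $T$ is not. By convexity, the class of $\varnothing$ has no greatest element, so there is no
kernel. \qed
\end{example}

\section{Related and Future Work}

Correctness kernels, the formula $\M_F(A)$ for unary functions, and the first example of
nonexistence are due to Giacobazzi and Ranzato~\cite{gr10,gr14}. The second half of
Corollary~\ref{cor:acc} adapts their example on the ordinals up to $\omega+1$. Their proof turns
the equality of b.c.a.'s into a completeness equation, and Lemma~\ref{lem:same} is a variant of
that step. They solve the equation by the characterization of complete domains of Giacobazzi,
Ranzato and Scozzari~\cite{grs00}, which is where continuity enters. We know of no earlier
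existence theorem for kernels that goes beyond Theorem~\ref{thm:gr}. Later work treats different
questions. Bruni et al.~\cite{bggr22} give necessary and sufficient conditions for the existence of
optimal locally complete refinements, and Giacobazzi and Ranzato~\cite{gr25} study the programs
whose inductively defined analysis coincides with their b.c.a.

The description of abstractions by join congruences goes back to Cousot and Cousot~\cite{CC79}.
The closest precedent for Definition~\ref{def:cong} is the quotient of Cortesi, Fil\'e and
Winsborough~\cite{cfw98}. They identify the abstract values that cannot be distinguished when
computing a given property and, under an additivity assumption, represent each class by its lub.
In our setting, Lemma~\ref{lem:remove} shows that the existence of such representatives is also
necessary.

The density argument in Theorem~\ref{thm:main} is modeled on the classical Baire category proof
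that the finite subsets of $\N$ do not form a $G_\delta$ set. The same topological level appears in
automata theory. Staiger~\cite{staiger} showed that an $\omega$-language that is both $F_\sigma$
and $G_\delta$ is regular as soon as its right congruence has finite index; see also~\cite{ms97}.

Two questions remain. The first is to find an exact criterion for the existence of the complete
shells of~\cite{grs00} for discontinuous functions. There the congruence must also be preserved by
the functions, and the one-step simplification of Lemma~\ref{lem:remove} need not respect this.
The second is to compute the kernels of Corollary~\ref{cor:amc} for symbolically presented
systems, so that they can be used in the example-guided simplification of~\cite{gr10}.

\end{document}
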